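# The Exact Shape of Profile Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantees for profile maximum likelihood (PML) bound its error, but do not say which distribution it returns. We identify this distribution for sparse samples. Let the alphabet size be $k$, all probabilities be $O(1/k)$, and the sample size be $k^\beta$, where $1-1/d<\beta<1-1/(d+1)$ for an integer $d\ge2$.

**Distribution estimation** For a nondegenerate source, with high probability PML is a step distribution with exactly $\lceil d/2\rceil$ nonzero levels. Its rescaled histogram converges to the Gauss quadrature of the source's histogram for odd $d$, and to the Gauss–Radau quadrature for even $d$.

**Entropy estimation** PML overestimates Shannon entropy for odd $d$ and underestimates it for even $d$. Its error for $\alpha$-Rényi entropy has the sign of $(\alpha-2)\cdots(\alpha-d)$.

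**Efficiency** For Shannon entropy and every non-integer Rényi entropy, the worst-case error of PML over this class is $2+o(1)$ times the min-max error. Another plug-in estimator attains the min-max error for Shannon entropy and all non-integer power sums at once.

The results extend to growing $d=o(\sqrt{\log k})$, where the errors tend to zero.

## 1 Introduction

### 1.1 Distributions and their shapes

Let $\Delta_k$ be the set of distributions on $\{1,\dots,k\}$. The *shape* of $p\in\Delta_k$ is the mean-one law
$$G_p:=\frac1k\sum_i\delta_{kp(i)}.$$
The sorted $\ell_1$ distance between $p$ and $q$ equals the Wasserstein distance $\mathcal W_1(G_p,G_q)$.

Fix a constant $B>1$. Let $\mathcal P_B$ consist of the $p\in\Delta_k$ with $\max_ip(i)\le B/k$, and let $\mathcal G_B$ consist of the mean-one laws on $[0,B]$. Write $m_a(G):=\int x^a\,dG$.

Up to an additive constant, each property we study has the form $f(p)=f(G_p)$, where $f(G):=\tau\left(\int h\,dG\right)$.

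- **Shannon entropy** $H_1$ has $h(x)=x\log x$ and $\tau(y)=-y$.
- **Normalized power sum** $k^{\alpha-1}\sum_ip(i)^\alpha$ has $h(x)=x^\alpha$ and $\tau(y)=y$.
- **Rényi entropy** $H_\alpha$ has $h(x)=x^\alpha$ and $\tau(y)=(\log y)/(1-\alpha)$.

The order $\alpha>0$ is a constant. On $\mathcal G_B$, the integral $\int x^\alpha dG$ lies between $1$ and $B^{\alpha-1}$, so each $f$ is Hölder continuous in $\mathcal W_1$.

### 1.2 Problems of interest

**Property estimation.** Given an i.i.d. sample $X^n\sim p$, the *worst-case error* of an estimator $\hat f$ is
$$\varepsilon_f(\hat f):=\inf\{\varepsilon:\ \Pr(|\hat f(X^n)-f(p)|>\varepsilon)\le1/3\ \text{ for all }p\in\mathcal P_B\}.$$
The *min-max error* $\varepsilon_f^*$ is its infimum over all estimators.

**Sample sizes.** We let $k\to\infty$, and allow $n$, the source, and an integer $d\ge2$ to depend on $k$. A quantity is

- $O_*(1)$ if its magnitude is at most $e^{Cd}$ for some constant $C$;
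- $\Omega_*(1)$ if it is at least $e^{-Cd}$ for some constant $C$;
- $o_*(1)$ if, for every constant $C$, its magnitude is eventually at most $e^{-Cd}$.

For fixed $d$ these are the usual symbols. The class $o_*(1)$ is closed under multiplication by $O_*(1)$ and under fixed positive powers.

Put $\rho:=n/k$ and $N_a:=k\rho^a/a!$. We say that $n$ has *degree $d$* if
$$(\log k)/N_d=o_*(1)\qquad\text{and}\qquad N_{d+1}=o_*(1).$$
In that case $\rho=(d+1)N_{d+1}/N_d$ and $1/n$ are $o_*(1)$, and the largest multiplicity in the sample is typically $d$. The sizes $k^\beta$ in the abstract have degree $d$. So does $n=\lfloor k(d!/k)^{2/(2d+1)}\rfloor$, for any $d=o(\sqrt{\log k})$.

### 1.3 Profile maximum likelihood

The *profile* $\varphi$ of a sample lists the numbers $\varphi_a$ of symbols seen exactly $a\ge1$ times. A *PML distribution* $p_\varphi$ over a set $\mathcal P$ maximizes the probability $q(\varphi)$ of this profile among $q\in\mathcal P$ [17]. Unless stated otherwise, $\mathcal P=\Delta_k$.

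Hao and Orlitsky [10] proved that for additive Lipschitz properties, PML with four times the samples has at most about twice the best error. The factor two comes from a triangle inequality, which allows PML to lie anywhere among the distributions that the sample cannot distinguish from the source. Their work also considers the sizes $k^{1-1/d}$, at which successive integer-order Rényi entropies become estimable.

Between two consecutive such sizes, the sample reveals $d$ moments of the shape and nothing more. This suggests the question we answer:

*Among all distributions with these moments, which one does PML choose, and does its choice really cost a factor of two?*

### 1.4 Gaussian quadrature

For a polynomial $W$, let $\|W\|$ be the sum of the absolute values of its coefficients. Expanding in Legendre polynomials shows that for any fixed interval $I$,
$$\|W\|=O_*\Big(\int_I|W|\Big)\qquad\text{whenever }\deg W\le d+1.\tag{1}$$

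Call $G\in\mathcal G_B$, possibly depending on $k$, *regular* if $\int W\,dG=\Omega_*(\|W\|)$ uniformly over polynomials $W$ of degree at most $d$ that are nonnegative on $[0,B]$. By (1), it suffices that $G$ dominate a fixed positive multiple of Lebesgue measure on a fixed interval. For fixed $d$ and $G$, it suffices that $G$ have more than $d/2$ support points in $(0,B)$.

Let $G$ be regular, and write $d+1=2r+\kappa$ with $\kappa\in\{0,1\}$, so that $r=\lceil d/2\rceil$. Let $\pi$ be the monic polynomial of degree $r$ orthogonal to all lower degrees under $x^\kappa dG$. It has $r$ simple zeros in $(0,B)$. Define
$$\omega(x):=x^\kappa\pi(x)^2,$$
and call the zeros of $\omega$ the *nodes*.

There is a unique law $G^*=\sum_zw_z\delta_z$ on the nodes with $m_a(G^*)=m_a(G)$ for all $a\le d$ [6]. It is the Gauss rule for odd $d$, and the Gauss–Radau rule with a node at $0$ for even $d$. It depends on $G$ only through these moments.

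## 2 New results and implications

### 2.1 New results

Throughout, $n$ has degree $d$. The statements hold for every choice of maximizer.

#### Distribution estimation

Let $G$ be regular, and let $p\in\mathcal P_B$ satisfy $\mathcal W_1(G_p,G)=o_*(1)$.

**Theorem 1.** *With probability $1-o(1)$, the alphabet splits into classes $C_z$, one for each node $z$, such that*

1. *$|C_z|/k=w_z+o_*(1)$;*
2. *$p_\varphi$ is constant on $C_z$, with value $(z+o_*(1))/k$;*
3. *for even $d$, the value on $C_0$ is exactly zero.*

*In particular, $p_\varphi$ has exactly $\lceil d/2\rceil$ distinct nonzero probabilities, belongs to $\mathcal P_B$, and satisfies $\mathcal W_1(G_{p_\varphi},G^*)=o_*(1)$.*

#### Entropy estimation

Suppose in addition that $G$ is fixed and dominates a positive multiple of Lebesgue measure on an interval. Let $\alpha>0$, including $\alpha=1$.

**Theorem 2.** *With probability $1-o(1)$, the error $H_\alpha(p_\varphi)-H_\alpha(p)$ is $o_*(1)$ if $\alpha\in\{2,\dots,d\}$. Otherwise it has magnitude $\Omega_*(1)$ and the sign of $\prod_{a=2}^d(\alpha-a)$.*

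#### Efficiency

Let $f$ be Shannon entropy, or a power sum or Rényi entropy of non-integer order. Define
$$D:=\max\{f(G)-f(G'):\ G,G'\in\mathcal G_B,\ m_a(G)=m_a(G')\text{ for all }a\le d\}.$$

**Theorem 3.** *We have $D=\Omega_*(1)$ and $\varepsilon_f^*=(1/2+o(1))D$. The plug-in estimator of PML over $\mathcal P_B$ has worst-case error*
$$(2+o(1))\,\varepsilon_f^*.$$
*For PML over $\Delta_k$, the worst-case error is at least $(2-o(1))\varepsilon_f^*$.*

**Theorem 4.** *There is a single distribution estimator whose plug-in has worst-case error $(1+o(1))\varepsilon_f^*$ for Shannon entropy and every non-integer power sum. If $d\to\infty$, the same holds for every non-integer Rényi entropy.*

Section 3 discusses earlier work and Section 4 gives an example. Sections 5 to 7 contain the proofs.

### 2.2 Implications

**Theorem 1** gives the sorted $\ell_1$ error of PML on each regular source, namely $\mathcal W_1(G,G^*)+o_*(1)$. It also shows that the support of PML depends on a parity. For odd $d$, PML uses the whole alphabet. For even $d$, it discards a fraction close to $w_0$, even if the source has full support.

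For fixed $d$, the theorem makes an *exact* PML computable in polynomial time with high probability. Enumerate the $O(k^r)$ possible class sizes $k_1,\dots,k_r$. The likelihood of levels $t_1,\dots,t_r$ is proportional to the coefficient of $\prod_ay_a^{\varphi_a}$ in $\prod_j(1+\sum_{a=1}^dy_at_j^a)^{k_j}$. Maximizing it is a polynomial optimization problem in a fixed number of variables, which takes polynomial time [3].

The theorem also covers the truncated PML of [10] at any truncation point $t\ge d$. When no multiplicity exceeds $t$, the truncated profile determines the whole profile.

**Theorem 2** shows that as the sample grows through $k^{1/2},k^{2/3},k^{3/4},\dots$, the PML entropy estimate approaches the truth from alternate sides.

**Theorem 3** shows that the factor two is attained by entropy itself. On $\mathcal P_B$ this can cost a polynomial factor in sample size. Fix $d$ and an accuracy in $(D/2,D)$. Some estimator reaches this accuracy with $k^{1-1/d}\log k$ samples, while PML still misses it with $k^{1-1/(d+1)}/\log k$ samples.

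**Theorem 4** shows that the loss is not forced by using one distribution for many properties.

## 3 Related work and comparisons

### 3.1 Structure of likelihood maximizers

Orlitsky et al. [17] proved that PML has at most $\min\{2^L,n-1\}$ distinct probabilities when $L$ symbols are observed. They also determined it for binary, uniform, and very short profiles. Further special profiles are treated in [18]. These include profiles whose multiplicities differ by at most one, where PML is uniform, and hence the structure in our case $d=2$. Pavlichin et al. [19] observed that PML values cluster, and built an approximation on this.

More is known about the nonparametric maximum likelihood estimator of a Poisson mixture, whose relation to PML is discussed in [8]. Its objective is concave, and its atoms maximize one common gradient function [15, 22]. Counting zeros then bounds the number of atoms [20].

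Katsevich and Bandeira [14] showed that at low signal-to-noise ratio, the population likelihood of a Gaussian mixture matches moments one after another. Harris [11], Chao [4], and Mao and Lindsay [16] used extremal solutions of moment problems to bound unseen-species quantities.

### 3.2 Comparison I: Theorems 1 and 2 and related structural work

We know of no earlier identification of PML on typical sparse samples with $d\ge3$. The proof borrows the gradient function of Simar and Lindsay. For PML, however, the objective is not concave and each coordinate has its own gradient function. The main step is to show that these functions agree on the very small scale that decides the maximizer.

Moment matching alone cannot give Theorem 1, since many shapes share the same $d$ moments. The works [4, 11, 16] select an extremal shape by design, whereas here the likelihood selects it. For $d=2$, the support size of PML is asymptotic to Chao's expression $\varphi_1^2/(2\varphi_2)$.

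### 3.3 Property estimation

The factor two appears in the competitive bound of Acharya et al. [1], in [10], and in the refinement of Han and Shiragur [9]. Han [7] showed that PML is suboptimal for some Lipschitz property at accuracies below $n^{-1/3}$. For the sample complexity of Rényi entropy up to constant factors, see [2, 23].

### 3.4 Comparison II: Theorems 3 and 4 and related estimation work

Theorem 3 gives an exact constant, for standard properties and at moderate accuracy. Its upper bound for PML uses the argument of [1], and its min-max lower bound uses the moment matching of [21, 24]. The new part is the matching lower bound for PML.

There is no conflict with the sample-optimality results of [1, 9, 10]. Those concern the worst case over all of $\Delta_k$, where entropy estimation needs $\Omega(k/\log k)$ samples.

## 4 Numerical example

Let $p(i)\propto i$, so that $G$ is uniform on $[0,2]$, and let $n=k^\beta$. The table shows the limits given by Theorem 1. They are computed from the quadrature rules, not simulated.

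| $\beta$ | $d$ | Values of $kp_\varphi$ | Fractions of the alphabet | $H_1(p_\varphi)-H_1(p)$ |
|---|---|---|---|---|
| $(1/2,2/3)$ | 2 | $0,\ 4/3$ | $1/4,\ 3/4$ | $-0.0945$ |
| $(2/3,3/4)$ | 3 | $1\mp1/\sqrt3$ | $1/2$ each | $+0.0157$ |
| $(3/4,4/5)$ | 4 | $0,\ (6\mp\sqrt6)/5$ | $1/9,\ (16\pm\sqrt6)/36$ | $-0.0160$ |
| $(4/5,5/6)$ | 5 | $1,\ 1\mp\sqrt{3/5}$ | $4/9,\ 5/18$ each | $+0.0037$ |

For odd $d$, the levels are the shifted zeros of Legendre polynomials.

## 5 Distribution estimation

### 5.1 Proof outline of Theorem 1

We first bound the effect of one coordinate on the likelihood equations of the others. This yields a single nonnegative function $\Psi$ that nearly vanishes at every rescaled PML probability.

Integrating $\Psi$ shows that PML matches $d$ moments and minimizes the next one. It follows that $\Psi$ is close to $\omega$, which confines all probabilities to small neighborhoods of the nodes. Strict concavity in pairs of coordinates then makes the probabilities near each node equal.

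### 5.2 Technical details

Two routine lemmas are proved in Appendix A. Let $Y_a$ be the number of symbols seen at least $a$ times.

**Lemma 1.** *There is a positive $\eta=o_*(1)$ such that, uniformly over $p\in\mathcal P_B$, we have $\Pr(Y_{d+1}>0)=o(1)$ and*
$$\Pr\Big(\max_{1\le a\le d}|Y_a/N_a-m_a(G_p)|>\eta\Big)<k^{-2d}.$$

For a node $z$, let $s_z$ be its multiplicity as a zero of $\omega$, and put $W_z:=\omega/(x-z)^{s_z}$. Thus $s_z=2$ for $z>0$, and $s_0=1$.

**Lemma 2.** *Let $G$ be regular.*

*(a) For some $\delta=\Omega_*(1)$, every sequence within $\delta$ of $(m_a(G))_{a=0}^d$ in each entry is the moment sequence of a measure on $[0,B]$.*

*(b) The numbers $w_z$ and $W_z(z)$, the gaps between nodes, and the distances from the positive nodes to $0$ and $B$ are all $\Omega_*(1)$.*

Write $m_a:=m_a(G)$, which is at least $1$ by Jensen's inequality. Since $\varphi_a=Y_a-Y_{a+1}$, Lemma 1 shows that with probability $1-o(1)$,
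$$\varphi_a=N_a(m_a+o_*(1))\quad(1\le a\le d),\qquad\varphi_a=0\quad(a>d).\tag{2}$$
The rest of the proof is deterministic and uses only (2). All estimates are uniform over coordinates and over $a\le d$.

**Appending a coordinate.** Let $\mu_1,\dots,\mu_L$ be the multiplicities of the observed symbols. For a nonnegative vector $v$ of any length, define
$$F(v):=\sum_\sigma\prod_{s=1}^Lv_{\sigma(s)}^{\mu_s},$$
where $\sigma$ ranges over injections from the observed symbols to the coordinates of $v$. Then $q(\varphi)$ is proportional to $F(q)$. Let $F_a$ be the same sum with one symbol of multiplicity $a$ deleted.

When $F(v)>0$, put $R_a(v):=F(v)/F_a(v)$ and $c_a(v):=\varphi_a/R_a(v)$. Appending an entry $t$ multiplies $F$ by
$$Q_v(t):=\frac{F(v,t)}{F(v)}=1+\sum_{a=1}^dc_a(v)t^a.$$

**Lemma 3.** *If $F(v)>0$ and all entries of $v$ are at most $\Lambda$, then for $t\ge0$,*
$$0\le R_a(v,t)-R_a(v)\le t^a+\Lambda^a\big(1-1/Q_v(t)\big).$$

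*Proof.* Draw an injection with probability proportional to its term in $F_a(v,t)$. Let $I$ be its image, $*$ the appended coordinate, and $\theta:=\Pr(*\in I)$. Restoring the deleted symbol shows that $R_a(v,t)$ is the expected sum of the $a$-th powers of the unused entries. Conditioning on $*\notin I$ gives $R_a(v)$ instead. Hence
$$R_a(v,t)-R_a(v)=(1-\theta)t^a+\sum_{i\ne*}v_i^a\big[\Pr(i\notin I)-\Pr(i\notin I\mid *\notin I)\big].$$
Since $|I|$ is fixed, the brackets sum to $\theta$.

Each bracket is nonnegative, by the classical path-switching argument for matchings (cf. [12]). Superimpose an injection $\sigma$ that uses both $i$ and $*$ on an injection $\sigma'$ that uses neither. The component of $*$ is an alternating path. Every later coordinate on it is entered by an edge of $\sigma'$, so the path avoids $i$.

Exchanging the edges along this path gives one injection that uses $i$ but not $*$, and one that uses $*$ but not $i$. The exchange is reversible and preserves the product of the weights. So $\Pr(\text{both})\Pr(\text{neither})\le\Pr(\text{only }i)\Pr(\text{only }*)$, which says that $\{i\in I\}$ and $\{*\in I\}$ are negatively correlated.

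Therefore $0\le R_a(v,t)-R_a(v)\le t^a+\Lambda^a\theta$. Finally,
$$1-\theta=\frac{F_a(v)}{F_a(v,t)}=\frac{R_a(v,t)}{R_a(v)\,Q_v(t)}\ge\frac1{Q_v(t)}.\qquad\square$$

**A priori bounds.** The polynomial $F$ is homogeneous of degree $n$, and $s^ne^{-s}$ is largest at $s=n$. Hence $\lambda:=np_\varphi$ maximizes $e^{-\sum_iv_i}F(v)$ over $\mathbb R_{\ge0}^k$. Write $x_i:=kp_\varphi(i)$, so that $\lambda_i=\rho x_i$. Let $\lambda^{-i}$ be $\lambda$ with coordinate $i$ deleted.

Draw $\sigma$ with probability proportional to its term in $F(\lambda)$. Let $M_i$ be the multiplicity sent to $i$, or zero if there is none. Stationarity gives $\mathbb EM_i=\lambda_i$, which also holds when $\lambda_i=0$. Thus
$$\lambda_i\le d,\qquad u_i:=\Pr(M_i=0)=\frac{F(\lambda^{-i})}{F(\lambda)}\ge1-\lambda_i.\tag{3}$$

Put $Q:=Q_\lambda$, $c_a:=c_a(\lambda)$, $c_0:=1$, and $\gamma:=\max_{t\ge0}e^{-t}Q(t)$. Some coordinate $j$ has $\lambda_j\le\rho$, and then $F(\lambda^{-j})>0$. Lemma 3 and optimality in this coordinate give
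$$e^{-t}Q(t)\le e^{-t}Q_{\lambda^{-j}}(t)\le e^{-\lambda_j}/u_j\le1/(1-\rho).$$
So $1\le\gamma\le1/(1-\rho)$. Taking $t=a$ gives $c_a\le2(e/a)^a$, and with (2),
$$a!\,c_a=O_*(1),\qquad d^ac_a=O_*(1),\qquad\frac{d^a}{R_a(\lambda)}=O_*(1/N_a)=o_*(1).\tag{4}$$

We also have $R_1(\lambda)\le d\,(|\operatorname{supp}\lambda|-L+1)$. By (4), the support therefore has at least $L+2$ elements for large $k$. So $F$ stays positive after any two coordinates are deleted.

Call a vector *nearby* if it arises from $\lambda$ by deleting at most two coordinates and then appending at most one entry from $[0,d]$. By Lemma 3, each such step changes $R_a$ by at most $2d^a$. By (4), every nearby $v$ satisfies
$$c_a(v)=(1+o_*(1))c_a.\tag{5}$$

It follows that $1-1/Q_v(t)\le Q_v(t)-1=O_*(t)$ for $0\le t\le d$. If $v$ and $(v,t)$ are both nearby, a second use of Lemma 3 yields
$$0\le c_a(v)-c_a(v,t)=c_a(v)\,\frac{R_a(v,t)-R_a(v)}{R_a(v,t)}=O_*(c_at/N_a).$$

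Define the scale
$$S:=\frac{\rho^{d+1}}{(d+1)!}=\frac\rho k\cdot\frac{N_d}{d+1}.$$
Since $\rho^ac_a/N_a=a!\,c_a/k=O_*(1/k)$, setting $t=\rho x$ gives the key estimate
$$0\le\rho^a\big(c_a(v)-c_a(v,\rho x)\big)=O_*(\rho x/k)=o_*(Sx).\tag{6}$$

**A common gradient function.** Define
$$\Psi(x):=\frac{\gamma e^{\rho x}-Q(\rho x)}{\gamma S},$$
which is nonnegative on $[0,\infty)$.

For each $i$, the point $\lambda_i$ maximizes $e^{-t}Q_{\lambda^{-i}}(t)$. This maximum is at least $\gamma$, because $Q_{\lambda^{-i}}\ge Q$. Hence $\gamma S\,\Psi(x_i)\le Q_{\lambda^{-i}}(\lambda_i)-Q(\lambda_i)$, and (6) gives
$$0\le\Psi(x_i)\le o_*(1)\,(x_i^2+x_i^{d+1}).\tag{7}$$

**Moments.** Let $\nu:=k^{-1}\sum_iu_i\delta_{x_i}$ and $\nu_a:=m_a(\nu)$, and define $\tilde m_a:=a!\,c_a\nu_a/\gamma$. For $1\le a\le d$, equation (5) gives
$$\varphi_a=\sum_i\Pr(M_i=a)=\sum_iu_i\,c_a(\lambda^{-i})\lambda_i^a=(1+o_*(1))N_a\tilde m_a.$$
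Also $\nu_0=1-L/k\ge1-\rho$. Therefore $\tilde m_a=m_a+o_*(1)$ for $0\le a\le d$.

Expanding the exponential gives the identity
$$\Psi(x)=\sum_{a=0}^d\frac{N_a}{N_{d+1}}\cdot\frac{\nu_a-\tilde m_a}{\nu_a}\,x^a+x^{d+1}+E(x),\tag{8}$$
where $E(x):=\sum_{a>d+1}\frac{(d+1)!}{a!}\rho^{a-d-1}x^a$. The function $E$ is nonnegative on $[0,\infty)$, and $E,E',E''$ are $o_*(1)$ on $[0,B]$.

Let $\theta:=(\rho+\max_a|\tilde m_a-m_a|)^{1/2}=o_*(1)$. By Lemma 2(a), some measure $G''$ on $[0,B]$ has moments $m_a+(\tilde m_a-m_a)/\theta$ for $a\le d$. Then $G':=(1-\theta)G^*+\theta G''$ has moments $\tilde m_a$ for $a\le d$, and $m_{d+1}(G')=m_{d+1}(G^*)+o_*(1)$.

Integrate (8) against $\nu-G'$. Using (7), $\int\Psi\,dG'\ge0$, and $N_a/N_{d+1}\ge1/\rho$, we obtain
$$\frac1\rho\sum_{a=0}^d\frac{(\nu_a-\tilde m_a)^2}{\nu_a}+\nu_{d+1}\le m_{d+1}(G^*)+o_*(1+\nu_{d+1}).$$

Dropping the sum gives $\nu_{d+1}\le m_{d+1}(G^*)+o_*(1)$. Hence every $\nu_a\le1+\nu_{d+1}$ is $O_*(1)$. Keeping the sum then gives $(\nu_a-\tilde m_a)^2=O_*(\rho)$.

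The polynomial $\omega$ is monic of degree $d+1$ and nonnegative on $[0,\infty)$. It satisfies $\|\omega\|=O_*(1)$ and $\int\omega\,dG^*=0$. We conclude that
$$\nu_a=m_a+o_*(1)\quad(a\le d),\qquad\int\omega\,d\nu=o_*(1).\tag{9}$$

**Identifying $\Psi$.** For each node $z$, (9) and Lemma 2(b) give
$$\int W_z\,d\nu=w_zW_z(z)+o_*(1)=\Omega_*(1).\tag{10}$$
Since $\min_i|x_i-z|^{s_z}\int W_z\,d\nu\le\int\omega\,d\nu$, some $x_i$ lies within $o_*(1)$ of $z$.

Let $T:=\Psi-\omega-E$, a polynomial of degree at most $d$. Because $\Psi\ge0$, we have $T+K\ge0$ on $[0,B]$ for some $K=O_*(1)$. Moreover, by (7) and (9),
$$\int T\,dG=\int T\,d\nu+o_*(\|T\|)\le\int\Psi\,d\nu+o_*(\|T\|)\le o_*(1+\|T\|).$$
Regularity, applied to $T+K$, now gives $\|T\|\le O_*(1)+o_*(\|T\|)$, so $\|T\|=O_*(1)$. Thus $\Psi'$ and $\Psi''$ are $O_*(1)$ on $[0,B]$.

Applying (7) at a coordinate near $z$ shows that $\Psi(z)=o_*(1)$ for every node. For a positive node, put $\delta:=(\Psi(z)+\rho)^{1/2}$. Lemma 2(b) gives $z\pm\delta\in[0,B]$, and
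$$0\le\Psi(z\pm\delta)\le\Psi(z)\pm\delta\Psi'(z)+O_*(\delta^2).$$
So $\Psi'(z)=o_*(1)$. Consequently $T$ is $o_*(1)$ at all nodes, and $T'$ is $o_*(1)$ at the positive ones.

The partial-fraction expansion of $T/\omega$ reads
$$T(x)=\sum_z\frac{T(z)}{W_z(z)}W_z(x)+\sum_{z>0}\Big(\frac T{W_z}\Big)'(z)\,(x-z)W_z(x).$$
By Lemma 2(b), we have proved that
$$\Psi=\omega+T+E\qquad\text{with}\qquad\|T\|=o_*(1).\tag{11}$$

**Locating every coordinate.** Equations (7) and (11) give $\omega(x_i)\le o_*(1+x_i^{d+1})$. Since $\omega(x)\ge(x/2)^{d+1}$ for $x\ge2B$, every $x_i$ is below $2B$, and so $\omega(x_i)=o_*(1)$.

Assign $i$ to the class $C_z$ of the node nearest to $x_i$. Every other node $z'$ has $|x_i-z'|\ge|z-z'|/2$, whence
$$\omega(x_i)\ge2^{-d}W_z(z)\,|x_i-z|^{s_z}.$$
Thus $x_i=z+o_*(1)$ on $C_z$. By Lemma 2(b), all $x_i$ lie in $[0,B]$.

By (3), we now have $u_i=1-o_*(1)$. Therefore $\int W_z\,d\nu=W_z(z)|C_z|/k+o_*(1)$, and comparison with (10) gives $|C_z|/k=w_z+o_*(1)$.

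**Exact zeros.** Let $d$ be even and $i\in C_0$. By (11), $\Psi'=W_0(0)+o_*(1)=\Omega_*(1)$ on $[0,x_i]$. As $\Psi(0)\ge0$, this gives $\Psi(x_i)\ge\Omega_*(1)\,x_i$. But (7) gives $\Psi(x_i)\le o_*(1)\,x_i^2$. Hence $x_i=0$.

**Exact levels.** Let $z>0$, take distinct $i,j\in C_z$, and let $v$ be $\lambda$ without these two coordinates. For $x,y\in[0,B]$, write
$$\frac{F(v,\rho x,\rho y)}{F(v)}=Q_v(\rho x)\,Q_{(v,\rho x)}(\rho y)=:Q(\rho x)Q(\rho y)+S\,J(x,y).$$
By at most three applications of (6), the two middle factors differ from $Q(\rho x)$ and $Q(\rho y)$ by $o_*(S)$. Hence $J=o_*(1)$ on $[0,B]^2$. The function $J$ is a polynomial of degree at most $d$ in each variable, so applying (1) twice shows that its coefficients are $o_*(1)$.

Put $g(x):=e^{-\rho x}\Psi(x)$. As a function of the two coordinates, the objective is proportional to
$$\Phi(x,y):=\gamma^2\big(1-Sg(x)\big)\big(1-Sg(y)\big)+Se^{-\rho(x+y)}J(x,y).$$
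By (11), when $x$ and $y$ lie between $x_i$ and $x_j$,
$$S^{-1}\nabla^2\Phi(x,y)=-\omega''(z)\,\mathrm{Id}+o_*(1).$$
This is negative definite, since $\omega''(z)=2W_z(z)=\Omega_*(1)$. By symmetry, both $(x_i,x_j)$ and $(x_j,x_i)$ maximize $\Phi$, so strict concavity forces $x_i=x_j$.

Finally, Lemma 2(b) shows that the classes are nonempty and their values distinct. This proves Theorem 1. $\square$

## 6 Entropy estimation

### 6.1 The quadrature remainder

Let $h$ be continuous on $[0,B]$ and smooth on $(0,B]$. Let $\bar h$ be its Hermite interpolant of degree at most $d$ at the zeros of $\omega$, counted with multiplicity. Rolle's theorem gives $h(x)-\bar h(x)=\omega(x)h^{(d+1)}(\xi_x)/(d+1)!$ for some $\xi_x\in(0,B)$.

Every law $G'$ on $[0,B]$ that shares its first $d$ moments with $G$ therefore satisfies Markov's classical formula
$$\int h\,dG'-\int h\,dG^*=\int\omega(x)\,\frac{h^{(d+1)}(\xi_x)}{(d+1)!}\,dG'(x).\tag{12}$$
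For $h=x\log x$ and $h=x^\alpha$, the function $h^{(d+1)}/(d+1)!$ is, respectively,
$$\frac{(-1)^{d+1}}{d(d+1)}x^{-d}\qquad\text{and}\qquad\binom\alpha{d+1}x^{\alpha-d-1}.\tag{13}$$
Neither changes sign. So $f(G^*)$ is an endpoint of the range of $f$ over laws with these moments.

### 6.2 Proof of Theorem 2

By Theorem 1, with probability $1-o(1)$ the error is $f(G^*)-f(G)+o_*(1)$. For $\alpha\in\{2,\dots,d\}$, the main term vanishes.

Otherwise, apply (12) with $G'=G$. By (1), $\int\omega\,dG=\Omega_*(1)$. If $d+1\ge\alpha$, the relevant function in (13) has magnitude $\Omega_*(1)$ on $(0,B]$. Here we use $|\binom\alpha{d+1}|\asymp d^{-1-\alpha}$ for non-integer $\alpha$. Only finitely many $d$ have $d+1<\alpha$, and for each of them (12) is a nonzero constant. In all cases,
$$\Big|\int h\,dG-\int h\,dG^*\Big|=\Omega_*(1).\tag{14}$$

The sign of $f(G^*)-f(G)$ is $(-1)^{d+1}$ for $\alpha=1$, and is that of $\binom\alpha{d+1}/(\alpha-1)$ otherwise. Both agree with the sign of $\prod_{a=2}^d(\alpha-a)$. $\square$

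## 7 Efficiency

### 7.1 Proof of Theorem 3

Let $U$ be uniform on $[1-b,1+b]$, where $b:=\min\{1,B-1\}$. It is regular, and (14) applied to $U$ gives $D=\Omega_*(1)$. Every $o_*(1)$ term is therefore $o(D)$. By compactness, some pair $G_0,G_1$ attains $D$.

We can *round* any $G\in\mathcal G_B$ to a distribution $p\in\mathcal P_B$ with $\mathcal W_1(G_p,G)\le B/k$. To do so, let $kp(i)$ be the average of the quantile function of $G$ over $((i-1)/k,i/k]$.

**Lower bound for PML.** Fix a small constant $\theta>0$. The laws $G_j^\theta:=(1-\theta)G_j+\theta U$ are regular and share their first $d$ moments, so they have the same quadrature $G^*$. Moving the argument of $\tau'$ by $O(\theta)$ changes its value by a factor $1+O(\theta)$. Hence
$$|f(G_0^\theta)-f(G_1^\theta)|\ge(1-O(\theta))D.$$
By (12), both values lie on the same side of $f(G^*)$. One of them is therefore at distance at least $(1-O(\theta))D$ from it. Round the corresponding law to a source $p$.

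By Theorem 1, with probability $1-o(1)$ every maximizer over $\Delta_k$ has property value $f(G^*)+o_*(1)$. These maximizers lie in $\mathcal P_B$, so they are also exactly the maximizers over $\mathcal P_B$. Since $\theta$ is arbitrary, both versions of PML have worst-case error at least $(1-o(1))D$.

**Upper bounds.** Let $p\in\mathcal P_B$, and let $q$ be a PML over $\mathcal P_B$. At most $(n+1)^d\le k^d$ profiles have $Y_{d+1}=0$. Thus $q(\varphi)\ge p(\varphi)\ge k^{-2d}$ with probability $1-o(1)$.

Such a profile cannot lie in the exceptional event of Lemma 1 for either $p$ or $q$. So the first $d$ moments of $G_p$ and $G_q$ differ by at most $2\eta$.

Now set $\theta:=\sqrt\eta$. Lemma 2(a) provides $U'\in\mathcal G_B$ with
$$m_a(U')=m_a(U)+\frac{1-\theta}\theta\big(m_a(G_q)-m_a(G_p)\big),\qquad a\le d.$$
The laws $\hat G:=(1-\theta)G_q+\theta U$ and $(1-\theta)G_p+\theta U'$ then have exactly the same first $d$ moments.

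Let $\hat I_f$ be the range of $f$ over laws on $[0,B]$ with these moments. It is an interval of length at most $D$, determined by the sample. Both $f(p)$ and $f(q)$ lie within $o_*(1)$ of it. Hence PML has error at most $D+o_*(1)$, and the midpoint of $\hat I_f$ has error at most $D/2+o_*(1)$.

**Lower bound for all estimators.** Replace $G_0,G_1$ by their images under $x\mapsto1+(1-k^{-1/4})(x-1)$. Their first $d$ moments still agree, and their property values move by $o_*(1)$.

Under hypothesis $j\in\{0,1\}$, draw $x_1,\dots,x_k$ independently from $G_j$ and put $p(i):=x_i/\sum_lx_l$. By Chebyshev's inequality, with probability $1-o(1)$ the averages of the $x_i$ and of the $h(x_i)$ are within $k^{-1/3}$ of their means. Then $p\in\mathcal P_B$ and $f(p)=f(G_j)+o_*(1)$.

Draw independent counts $\mathrm{Poi}(2\rho x_i)$. Their total is at least $n$ with probability $1-o(1)$. In that case, ordering the observations randomly and keeping the first $n$ gives an i.i.d. sample from $p$.

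We have $e^{-t}t^l/l!=\sum_{a\ge l}(-1)^{a-l}\binom al t^a/a!$, and the terms with $a\le d$ have the same mean under both hypotheses. The total variation distance between the two laws of the count vector is therefore at most
$$k\sum_{a>d}\frac{(4\rho B)^a}{a!}=O_*(N_{d+1})=o(1).$$
An estimator with worst-case error below $(1/2-c)D$, for a constant $c>0$, would identify $j$ with probability at least $2/3-o(1)$. This is impossible, so $\varepsilon_f^*\ge(1/2-o(1))D$. $\square$

### 7.2 Proof of Theorem 4

We use the Markov–Krein theorem [13, Ch. III] in the following form. Suppose a law on $[0,B]$ has infinite support. Among the laws sharing its first $d$ moments there are two, the lower and upper principal representations, with this property: for every continuous $h$ such that $1,x,\dots,x^d,h$ is a Chebyshev system, they attain the two extreme values of $\int h\,dG$. They do not depend on $h$.

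Our functions $h$ qualify, by (13) and Rolle's theorem. Let $\hat G^-$ and $\hat G^+$ be the principal representations of the law $\hat G$ above. The estimator is the rounding of $(\hat G^-+\hat G^+)/2$.

When $\tau$ is linear, its property value is the midpoint of $\hat I_f$ up to $o_*(1)$, so its error is at most $D/2+o_*(1)$. When $d\to\infty$, the Weierstrass theorem shows that $\int h\,d(\hat G^+-\hat G^-)\to0$ uniformly. Then $\tau'$ is constant on the relevant interval up to a factor $1+o(1)$, and the error for Rényi entropy is at most $(1/2+o(1))D$. $\square$

## 8 Conclusion and future directions

On sparse samples from regular sources, PML matches the moments that the sample reveals and minimizes the next one. This makes it a Gaussian quadrature. Its entropy estimates therefore sit at an end of the plausible range, which doubles the worst-case error.

The proof needs many symbols of multiplicity $d$ and none of multiplicity $d+1$. It does not cover the transitions $n\asymp k^{1-1/d}$, or sample sizes of order $k/\log k$. Whether the factor two persists at that size, in the worst case over the whole simplex, is left open.

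## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** Symbol $i$ appears at least $a$ times with probability between $\binom na p(i)^a(1-p(i))^n$ and $\binom nap(i)^a$. For $a\le d$, this gives
$$(1-d^2/n)(1-B\rho)\le\frac{\mathbb EY_a}{N_a\,m_a(G_p)}\le1.$$
It also gives $\mathbb EY_{d+1}\le B^{d+1}N_{d+1}=o(1)$.

Each $Y_a$ is a sum of increasing indicators of distinct multinomial counts. These are negatively associated, so Chernoff bounds apply [5]. For $0<t\le1$,
$$\Pr(|Y_a-\mathbb EY_a|>tN_a)\le2\exp\big(-t^2N_d/(3B^d)\big).$$
Take $t:=((\log k)/N_d)^{1/4}=o_*(1)$. The right side is eventually at most $2k^{-3d}$, and a union bound over $a$ finishes the proof. $\square$

**Lemma 2.** (a) The moment sequences of measures on $[0,B]$ form a closed convex cone. Its dual consists of the polynomials of degree at most $d$ that are nonnegative on $[0,B]$. Perturbing each moment by at most $\delta$ changes the value assigned to such a polynomial $W$ by at most $\delta\|W\|$. By regularity, all these values remain nonnegative for some $\delta=\Omega_*(1)$.

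(b) The polynomial $W_z$ is monic, nonnegative on $[0,B]$, of degree at most $d$, and zero at the other nodes. Hence
$$w_zW_z(z)=\int W_z\,dG=\Omega_*(1).$$
Since $w_z\le1$ and $W_z(z)\le B^d$, both factors are $\Omega_*(1)$. The number $W_z(z)$ is a product of at most $d$ gaps, each at most $B$, so each gap is $\Omega_*(1)$.

For $z>0$, the degree of $W_z$ is $d-1$. Applying the same argument to $xW_z$ and $(B-x)W_z$ shows that $z$ and $B-z$ are $\Omega_*(1)$. $\square$
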